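# Variational Bayes Neural Networks: A Short Proof of Posterior Consistency and Classification Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhattacharya, Liu and Maiti proved that the mean-field Gaussian variational posterior of a neural network classifier concentrates on fixed and on shrinking Hellinger neighborhoods of the truth. This paper gives a short, self-contained proof of both statements, under the same assumptions and for the same untempered posterior. The proof evaluates the evidence lower bound at one Gaussian, centered at the posterior mode, and then applies Jensen's inequality. It uses no sieves, tests, coverings or prior mass estimates for Kullback–Leibler neighborhoods. The argument gives an explicit oracle inequality, which also improves the original bound on the excess classification risk from $o_P(\epsilon_n^{2/3})$ to $o_P(\epsilon_n)$.

*Key Words: Evidence lower bound; Hellinger distance; Mean-field family; Oracle inequality; Posterior mode.*

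## 1 Introduction

The posterior distribution of a Bayesian neural network is expensive to sample from, so it is often replaced by the nearest product of Gaussians in Kullback–Leibler (KL) divergence. One then needs to know that this approximation still learns the distribution of the data. Bhattacharya, Liu and Maiti (2020), henceforth BLM, established this for binary classification with one hidden layer of growing width. Their main result is stated in their Theorems 4.1 and 4.2.

The proof in BLM builds on Lee (2000) and Bhattacharya and Maiti (2021). It constructs a sieve, bounds the prior mass outside it, and estimates its bracketing entropy in order to apply an inequality of Wong and Shen (1995). It also bounds the prior mass of KL neighborhoods and controls the variational error by a second order expansion. The general theories of Pati et al. (2018), Yang et al. (2020) and Zhang and Gao (2020) streamline such arguments, but for the ordinary likelihood they require suitable tests.

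Short proofs are known when the likelihood is raised to a power less than one. See Bhattacharya et al. (2019), Alquier and Ridgway (2020) and Yang et al. (2020), and, for networks, Chérief-Abdellatif (2020) and Nguyen et al. (2026). Tempering changes the estimator, so these results do not give the theorems of BLM.

The most economical earlier route we know to the untempered statement is Corollary 3.3 of Zhang (2006), which needs no tests. Applying it involves two tasks. The first is to bound the expected variational objective at a distribution concentrated near a good network. The second is to cover the parameter space by cells, bound the bracketing radius of each cell, and sum a fractional power of the prior masses of the cells.

*The contribution of this paper is a proof in which the second task disappears.* We center the comparison Gaussian at the posterior mode instead of at a good network. The calculation is essentially the same, but it now controls both approximation error and overfitting. The maximum of the unnormalized posterior density enters the final inequality with a negative sign, so it never has to be bounded from above.

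The individual tools are known. Bounding a likelihood ratio by its square root times the square root of its maximum is a device of Walker and Hjort (2001), who then need a condition on that maximum. Summability of a fractional power of the prior appears in Barron and Cover (1991) and Walker (2004). The combination of Jensen's inequality, Fubini's theorem and the Hellinger affinity is that of Zhang (2006). Alquier and Ridgway (2020) use narrow Gaussians with log-Lipschitz likelihoods, and remark that their tempered bound also applies to distributions centered at the mode. What we have not found elsewhere is the use of the mode-centered Gaussian to cancel the maximum.

Section 2 describes the model, and section 3 the prior and the variational posterior. Section 4 states the results and gives the main step of the proof. Section 5 contains concluding remarks, and the appendix completes the proofs.

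## 2 The Network Classifier and Its Likelihood

Let $(x_i,y_i)_{i=1}^n$ be independent copies of $(X,Y)\in[0,1]^p\times\{0,1\}$, with $p$ fixed and

$$P(Y=1\mid X=x)=\sigma(\eta_0(x)),\qquad \sigma(u)=\frac{e^u}{1+e^u},$$

where $\eta_0$ is continuous. BLM take the law $P_X$ of $X$ to be uniform; here it may be any law on the cube. We write $P_0^n$ and $E_0$ for probability and expectation over the sample. For functions on the cube, $\|\cdot\|_2$ is the $L_2(P_X)$ norm and $\|\cdot\|_\infty$ is the supremum norm.

The function $\eta_0$ is modeled by a network with $k_n$ nodes,

$$\eta_\theta(x)=\beta_0+\sum_{j=1}^{k_n}\beta_j\,\sigma(\gamma_{j0}+\gamma_j^\top x).\tag{1}$$

The vector $\theta\in\mathbb R^K$ collects all $K=K(n)=k_n(p+2)+1$ coefficients. With $A(u)=\log(1+e^u)$, the density of one observation and the likelihood are

$$\ell_\theta(y,x)=\exp\{y\,\eta_\theta(x)-A(\eta_\theta(x))\},\qquad L(\theta)=\prod_{i=1}^n\ell_\theta(y_i,x_i).$$

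Replacing $\eta_\theta$ by the true function $\eta_0$ defines $\ell_0$ and $L_0$. Note that $0<L(\theta)\le1$, and that $L(\mathbf 0)=2^{-n}$ at the zero vector $\mathbf 0$.

The Hellinger distance $h(\theta)=d_{\rm H}(\ell_0,\ell_\theta)\in[0,1]$ is defined by

$$h^2(\theta)=\frac12\int\sum_{y\in\{0,1\}}\big(\sqrt{\ell_\theta}-\sqrt{\ell_0}\big)^2\,dP_X=1-\int\sum_{y\in\{0,1\}}\sqrt{\ell_\theta\ell_0}\,dP_X .$$

By independence, for each fixed $\theta$,

$$E_0\sqrt{L(\theta)/L_0}=(1-h^2(\theta))^n\le e^{-nh^2(\theta)}.\tag{2}$$

## 3 Bayesian Inference with a Variational Posterior

### 3.1 The prior

The coordinates $\theta_j$ have independent $N(\mu_{jn},\zeta_{jn}^2)$ priors. The prior density is thus proportional to $e^{-V}$, where

$$V(\theta)=\sum_{j=1}^K\frac{(\theta_j-\mu_{jn})^2}{2\zeta_{jn}^2}.$$

Let $\mu_n$, $\zeta_n$ and $\zeta_n^*$ be the vectors with entries $\mu_{jn}$, $\zeta_{jn}$ and $1/\zeta_{jn}$. We keep the labels of BLM for all assumptions. The first is

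**(A1)** $\ \|\zeta_n\|_\infty=O(n)$ and $\|\zeta_n^*\|_\infty=O(1)$.

We will use it together with the bound

$$V(\theta)\le\|\zeta_n^*\|_\infty^2\big(\|\theta\|_2^2+\|\mu_n\|_2^2\big).\tag{3}$$

### 3.2 The variational posterior

Integrals with no measure indicated are Lebesgue integrals over $\theta\in\mathbb R^K$. Put

$$G(\theta)=\frac{L(\theta)}{L_0}\,e^{-V(\theta)},$$

so that the true posterior has density $\pi_n=G/\int G$. Up to a term free of $q$, the evidence lower bound (ELBO) of a density $q$ is

$$\mathcal L(q)=\int q\log\frac Gq=\log\int G-d_{\rm KL}(q,\pi_n).\tag{4}$$

Let $\mathcal Q_n$ be the family of Gaussian densities on $\mathbb R^K$ with diagonal covariance. The ELBO is finite on $\mathcal Q_n$, since $|\log G|$ grows at most quadratically. The variational posterior is

$$\pi^*=\operatorname*{argmin}_{q\in\mathcal Q_n}d_{\rm KL}(q,\pi_n)=\operatorname*{argmax}_{q\in\mathcal Q_n}\mathcal L(q),$$

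where any measurable choice of optimizer is allowed. We use the same symbol for a density and its distribution.

### 3.3 The variational classifier

Let $\hat\sigma(x)=\int\sigma(\eta_\theta(x))\,\pi^*(\theta)\,d\theta$. The variational classifier and the Bayes classifier are

$$\hat C(x)=I\{\hat\sigma(x)\ge1/2\},\qquad C^{\rm Bayes}(x)=I\{\sigma(\eta_0(x))\ge1/2\}.$$

The risk of a classifier $C$ is $R(C)=P(C(X)\ne Y)$, for a new observation $(X,Y)$.

## 4 Theoretical Properties: Consistency of the Posterior and the Classifier

### 4.1 Posterior consistency

Write $\mathcal U_\varepsilon=\{\theta:h(\theta)<\varepsilon\}$. The next two theorems are those of BLM. The first asks nothing of $\eta_0$ beyond continuity. The second gives a rate when $\eta_0$ is well approximated by networks with moderate coefficients.

**Theorem 4.1.** *Let $k_n\sim n^a$ with $0<a<1$, and assume*

**(A2)** *the prior satisfies (A1) and $\|\mu_n\|_2^2=o(n)$.*

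*Then $\pi^*(\mathcal U_\varepsilon^c)\to0$ in $P_0^n$-probability for every $\varepsilon>0$.*

**Theorem 4.2.** *Let $k_n\sim n^a$ and $\epsilon_n^2\sim n^{-\delta}$ with $0<a<1$ and $0<\delta<1-a$, and assume*

**(A3)** *there are $t_n\in\mathbb R^{K(n)}$ with $\|\eta_0-\eta_{t_n}\|_\infty=o(\epsilon_n^2)$ and $\|t_n\|_2^2=o(n\epsilon_n^2)$;*

**(A4)** *the prior satisfies (A1) and $\|\mu_n\|_2^2=o(n\epsilon_n^2)$.*

*Then $\pi^*(\mathcal U_{\varepsilon\epsilon_n}^c)\to0$ in $P_0^n$-probability for every $\varepsilon>0$.*

Since (A4) implies (A2), we assume (A2) from now on.

### 4.2 The main step of the proof

Define

$$M=\max_\theta G(\theta),\qquad W=\int e^{nh^2}\sqrt G .$$

Both are positive and finite, and the maximum is attained, because $G$ is continuous and $0<G\le e^{-V}/L_0$.

The ELBO of $\pi^*$ is at least that of a narrow Gaussian centered at a maximizer of $G$. Lemma 6.2 evaluates the latter and gives, for all large $n$ and every sample,

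$$\mathcal L(\pi^*)\ge\log M-3K\log n.\tag{5}$$

On the other hand, Jensen's inequality and the pointwise bound $G\le\sqrt M\sqrt G$ give

$$n\int h^2\pi^*+\mathcal L(\pi^*)=\int\pi^*\log\frac{e^{nh^2}G}{\pi^*}\le\log\int e^{nh^2}G\le\frac12\log M+\log W.\tag{6}$$

Subtracting (5) from (6) leaves $-\frac12\log M$ on the right, so only a lower bound on $M$ is needed. For any $t\in\mathbb R^K$ we have $M\ge G(t)$, and therefore

$$\boxed{\;n\int h^2\pi^*\;\le\;D_n(t):=\log W-\tfrac12\log G(t)+3K\log n.\;}\tag{7}$$

For fixed $t$, the right side involves no optimization over $\theta$, and its expectation can be bounded directly. Proposition 6.4 does so and obtains, for all large $n$,

$$E_0\int h^2\pi^*\le r_n:=\inf_{t\in\mathbb R^K}\left\{\frac{\|\eta_t-\eta_0\|_2^2}{16}+\frac{V(t)}{2n}\right\}+\frac{5K\log n}{n}.\tag{8}$$

Both theorems follow from (8) by Markov's inequality.

### 4.3 Classification consistency

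**Corollary 4.3.** *For all large $n$,*

$$E_0\big[(R(\hat C)-R(C^{\rm Bayes}))^2\big]\le8r_n .$$

*In particular, $R(\hat C)-R(C^{\rm Bayes})$ is $o_{P_0^n}(1)$ under the conditions of Theorem 4.1, and $o_{P_0^n}(\epsilon_n)$ under those of Theorem 4.2.*

In the second case BLM obtain the rate $\epsilon_n^{2/3}$ for the variational posterior and $\epsilon_n$ for the true posterior. The corollary shows that the variational classifier also attains the latter rate.

## 5 Discussion and Conclusion

The proof uses less than the theorems assume. By (8), the first half of (A3) can be weakened to $\|\eta_0-\eta_{t_n}\|_2=o(\epsilon_n)$. Also, the optimality of $\pi^*$ enters only through (5). Any data-dependent density whose ELBO is at least $\sup_{\mathcal Q_n}\mathcal L-\Delta_n$, with $\Delta_n$ deterministic, therefore satisfies (8) with $r_n+\Delta_n/n$ in place of $r_n$. This covers approximate optimizers, larger variational families and the true posterior itself. Appendix (B) also recovers the exponential bounds of BLM for the true posterior.

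The method relies on a finite-dimensional prior density with an integrable square root, and it pays $\log n$ for each parameter. Neither point is a restriction in Theorems 4.1 and 4.2. Sparse networks with far more parameters than observations would need a different comparison distribution.

## 6 Appendix

## (A) Proofs for the variational posterior

### 6.1 Lemmas

**Lemma 6.1.** *For all $\theta,t\in\mathbb R^K$ and every sample,*

$$|\log L(\theta)-\log L(t)|\le n(1+\|t\|_\infty)\|\theta-t\|_1.\tag{9}$$

*For each fixed $t\in\mathbb R^K$,*

$$E_0\log\frac{L_0}{L(t)}\le\frac n8\|\eta_t-\eta_0\|_2^2.\tag{10}$$

*Proof.* We use $0<A'=\sigma<1$ and $0<A''=\sigma'\le1/4$. For real $\beta,b,u,v$,

$$|\beta\sigma(u)-b\sigma(v)|\le|\beta-b|+|b|\,|u-v|.$$

Applying this to each node in (1) gives $|\eta_\theta(x)-\eta_t(x)|\le(1+\|t\|_\infty)\|\theta-t\|_1$ on $[0,1]^p$. The map $u\mapsto yu-A(u)$ is 1-Lipschitz for $y\in\{0,1\}$, so (9) follows.

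Since $E(Y\mid X)=A'(\eta_0(X))$, the left side of (10) equals

$$n\int\big\{A(\eta_t)-A(\eta_0)-A'(\eta_0)(\eta_t-\eta_0)\big\}\,dP_X .$$

The integrand is at most $(\eta_t-\eta_0)^2/8$, because $A''\le1/4$. ∎

**Lemma 6.2.** *Under (A2), there is a deterministic $n_0$ such that (5) holds for all $n\ge n_0$ and every sample.*

*Proof.* All implied constants below depend only on the sequence of priors. Let $m$ maximize $G$. Then

$$e^{-V(m)}\ge L(m)e^{-V(m)}\ge L(\mathbf 0)e^{-V(\mathbf 0)}=2^{-n}e^{-V(\mathbf 0)},$$

so $V(m)\le n\log2+V(\mathbf 0)=O(n)$ by (3). Hence

$$\|m\|_\infty\le\|\mu_n\|_\infty+\|\zeta_n\|_\infty\sqrt{2V(m)}=O(n^{3/2}).$$

Take $q=N(m,s^2I_K)\in\mathcal Q_n$ with $s=n^{-3}$. This density satisfies

$$\int\|\theta-m\|_1\,q\le Ks,\qquad\int Vq=V(m)+\sum_{j=1}^K\frac{s^2}{2\zeta_{jn}^2},$$

$$-\int q\log q=K\log\big(s\sqrt{2\pi e}\big)\ge K(\log s+1).$$

Combining these with (9) at $t=m$ gives

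$$\mathcal L(q)\ge\log G(m)+K\log s+K\Big[1-ns(1+\|m\|_\infty)-\tfrac12s^2\|\zeta_n^*\|_\infty^2\Big].$$

The bracket is $1-O(n^{-1/2})$ uniformly over samples, so it is nonnegative for all large $n$. Thus $\mathcal L(\pi^*)\ge\mathcal L(q)\ge\log M-3K\log n$. ∎

The next lemma is needed only for Theorem 4.1. It is the universal approximation theorem (Cybenko 1989; Hornik et al. 1989). We include a standard Stone–Weierstrass argument for the logistic activation.

**Lemma 6.3.** *Networks of the form (1), with arbitrarily many nodes, are dense in $C([0,1]^p)$.*

*Proof.* The networks form a linear space. Its closure contains $e^{w^\top x}$ for every $w\in\mathbb R^p$, because $e^b\sigma(w^\top x-b)\to e^{w^\top x}$ uniformly on the cube as $b\to\infty$. These exponentials span an algebra that contains the constants and separates points. That algebra is dense by the Stone–Weierstrass theorem. ∎

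### 6.2 Proposition

**Proposition 6.4.** *Under (A2), for all large $n$, we have $\inf_tE_0D_n(t)\le nr_n$, and (8) holds.*

*Proof.* By Tonelli's theorem, (2) and (A1), for all large $n$,

$$E_0W=\int e^{nh^2}\,E_0\sqrt{L/L_0}\;e^{-V/2}\le\int e^{-V/2}=\prod_{j=1}^K\big(2\sqrt\pi\,\zeta_{jn}\big)\le n^{2K}.$$

Hence $E_0\log W\le2K\log n$ by Jensen's inequality. For fixed $t$, the variable $\log G(t)$ is bounded, and (10) gives

$$E_0[-\log G(t)]\le\frac n8\|\eta_t-\eta_0\|_2^2+V(t).$$

Therefore

$$E_0D_n(t)\le\frac n{16}\|\eta_t-\eta_0\|_2^2+\frac12V(t)+5K\log n .$$

Take the infimum over $t$ and use (7). ∎

### 6.3 Theorems and Corollary

By (8) and Markov's inequality, for all large $n$ and all $u>0$,

$$E_0\,\pi^*(\mathcal U_u^c)\le r_n/u^2.$$

Convergence in mean implies convergence in probability. It thus suffices to show $r_n\to0$ for Theorem 4.1, and $r_n=o(\epsilon_n^2)$ for Theorem 4.2.

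**Proof of Theorem 4.1.** Fix $\nu>0$. By Lemma 6.3, some fixed network is uniformly within $\nu$ of $\eta_0$. Since $k_n\to\infty$, for large $n$ we may pad its coefficients with zeros to obtain $t_n\in\mathbb R^{K(n)}$. Padding changes neither the function nor the Euclidean norm of the coefficients. Then $V(t_n)=o(n)$ by (3) and (A2), and $K\log n=o(n)$ since $a<1$. So $\limsup_n r_n\le\nu^2/16$, and $\nu$ is arbitrary. ∎

**Proof of Theorem 4.2.** Take $t_n$ from (A3). Then $\|\eta_{t_n}-\eta_0\|_2^2=o(\epsilon_n^2)$, and $V(t_n)=o(n\epsilon_n^2)$ by (3), (A3) and (A4). Also $K\log n=O(n^a\log n)=o(n\epsilon_n^2)$, since $a<1-\delta$. Hence $r_n=o(\epsilon_n^2)$. ∎

**Proof of Corollary 4.3.** Write $\sigma_0=\sigma(\eta_0)$. Wherever $\hat C\ne C^{\rm Bayes}$, the number $1/2$ lies between $\hat\sigma$ and $\sigma_0$. This gives the usual plug-in bound

$$0\le R(\hat C)-R(C^{\rm Bayes})=\int_{\{\hat C\ne C^{\rm Bayes}\}}|2\sigma_0-1|\,dP_X\le2\int|\hat\sigma-\sigma_0|\,dP_X .$$

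For each $\theta$, the Cauchy–Schwarz inequality gives

$$2\int|\sigma(\eta_\theta)-\sigma_0|\,dP_X=\int\sum_y\big|\sqrt{\ell_\theta}-\sqrt{\ell_0}\big|\big(\sqrt{\ell_\theta}+\sqrt{\ell_0}\big)\,dP_X\le2\sqrt2\,h(\theta).$$

Averaging over $\pi^*$ shows that the excess risk is at most $2\sqrt2\int h\,\pi^*$, so its square is at most $8\int h^2\pi^*$. Now apply (8) and the two bounds on $r_n$ just proved. ∎

## (B) The true posterior

**Theorem 6.5.** *Under (A2), for all large $n$ and all $u>0$,*

$$P_0^n\Big(\pi_n(\mathcal U_u^c)>e^{-nu^2/2}\Big)\le\frac{2r_n}{u^2}.$$

*The right side tends to zero for $u=\varepsilon$ under the conditions of Theorem 4.1, and for $u=\varepsilon\epsilon_n$ under those of Theorem 4.2.*

*Proof.* By (4) and (5), $\log\int G\ge\log M-3K\log n$. Subtracting this from the last inequality in (6) and using $M\ge G(t)$ gives

$$0\le\log\int e^{nh^2}\pi_n\le D_n(t).$$

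Hence $\pi_n(\mathcal U_u^c)\le\exp\{D_n(t)-nu^2\}$. The event in the theorem therefore implies $D_n(t)>nu^2/2$, which has probability at most $2E_0D_n(t)/(nu^2)$. Take the infimum over $t$ and apply Proposition 6.4. ∎
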